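# Polynomial-Time Robust Gaussian Process Regression for Every Design and Target under Symmetric or Randomly Located Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Satellite positioning systems fit a Gaussian process (GP) to measurements of which a large share are outliers. We ask how many such measurements replace $n$ clean ones, when nothing is assumed about the kernel or the design and accuracy is required for each linear target separately. The benchmark is the median posterior variance from a random subsample of expected size $n$, observed with Gaussian noise. We propose a polynomial-time method that combines small groups of measurements into differences and then solves one convex program.

Suppose the errors are independent and symmetric, and each lies within the clean noise scale with probability at least a known constant $\alpha>0$. Then $n^{1+o(1)}$ measurements give every target a sub-Gaussian error with twice the benchmark variance, outside one event of small probability. Under polynomial tails, $n\operatorname{polylog}n$ measurements match the mean posterior variance up to a constant.

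Suppose instead that each measurement is handed to an adversary independently with fixed probability $0<\varepsilon<1/2$, and the others are exact. Then recovering the targets that $n$ clean measurements determine takes $n^{1+1/k}$ measurements on the worst design, up to logarithmic factors, where $k$ is the largest integer with $(1-\varepsilon)^k>1/2$. Our method attains this exponent, and no estimator improves it.

## 1 Introduction

High precision positioning relies on a network of ground stations that measure differences of the ionospheric delay. Lin et al. [1] fit a GP to such data every second. Their validity tests flag roughly 20% to 40% of the measurements as noisy. Since the measurements are expensive, they recycle the flagged ones by a Filter-Reweight-Retrain (FRR) procedure, which they analyze for an isotropic linear model with symmetric heavy-tailed noise.

The question behind their work is how much a noisy measurement is worth. Existing theory answers it when the design is well spread or when the error is averaged over the design. A positioning service, however, needs one specific functional of the field at the client, and its model may contain almost as many nuisance parameters as measurements.

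A small network shows the difficulty. Join two stations by $N$ disjoint paths of $\ell\ge2$ edges, and measure the difference of an unknown potential across each edge. About $N^{1-1/\ell}$ random clean measurements already contain a complete path, so they determine the difference between the two stations. Yet every measurement has leverage above $1/2$. No intermediate potential can be estimated robustly, because it enters only two measurements. A general method must find such useful combinations on its own, even when they hold only approximately.

We solve this problem up to lower-order factors. We are given $m$ arbitrary linear measurements of an arbitrary GP, and we compete with an oracle that sees clean values of a random subsample of expected size $n$.

- **Symmetric noise.** For independent symmetric errors with any fixed outlier fraction below one, $m=n\,e^{O(\sqrt{\log n})}$ suffices for one estimator to match the oracle on every target, within a constant factor and with high probability (Theorem 4, Corollary 5). The error laws may be unknown and unequal, and need no moments.
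- **Adversarial values at random locations.** For noiseless recovery at corruption rate $\varepsilon<1/2$, the worst-case cost is $n^{1+1/k(\varepsilon)}$ up to logarithms, where $k(\varepsilon)=\max\{k:(1-\varepsilon)^k>1/2\}$ (Theorems 6 and 7). This is $n^{4/3}$ at 20% corruption, $n^{3/2}$ at 25% and $n^2$ at 30%.
- **Reweighting single measurements is not enough.** Even under symmetric noise, GP regression with convex losses on individual residuals needs $m>n^2/4$ on some designs, however the losses are chosen from the design (Theorem 7).

We call the method Difference-Reweight-Retrain (DRR). It rests on a structural fact. When $m$ exceeds $n^{1+1/k}$ by logarithmic factors, every design can be replaced by combinations of at most $k$ of its rows that have low leverage, overuse no measurement, and retain the oracle's information about every target.

Section 2 reviews earlier work, and Section 3 gives the model and the algorithm. Section 4 proves the guarantees and Section 5 the lower bounds. Section 6 concludes.

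## 2 Related Work

Robust GP methods include Student-$t$ likelihoods [12] and generalized Bayesian updates [13]. The analysis of FRR in [1] treats the filtered noise as conditionally symmetric, although the filter is centered at the initial fit. Reweighting of this kind generally inherits the rate of the initial estimator [2]. We use the problem formulation of [1], but not its theorem.

Consistency under oblivious outliers was studied in [3, 4, 5]. D'Orsi, Novikov and Steurer [6] proved that Huber regression attains the optimal mean squared prediction error $O(d/(\alpha^2m))$ under the symmetric model used here. They require a well-spread design. Chen and d'Orsi [7] showed that the full parameter can be unrecoverable without such a condition. Our guarantee needs no design condition and applies to each target. It does not improve the average-error rate of [6] on well-spread designs.

For adversarial values at random locations, Chen, Koehler, Moitra and Yau bound average errors for arbitrary covariates [8] and for stable, observable Kalman models [9]. Diakonikolas, Park and Tzamos [10] recover the whole parameter from noiseless data under an anti-concentration condition, by rescaling single rows before $\ell_1$ regression. Halder et al. [11] characterize what is recoverable when the locations are also adversarial. For binary codes, Hązła, Samorodnitsky and Sberlo [14] deduce decodability under errors from decodability under erasures, without an efficient general decoder. We know of no published polynomial-time guarantee with subpolynomial overhead for all designs and targets, and no published determination of the adversarial exponent.

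Several of our tools are borrowed. The covariance update is a regularized block form of the scalings of Tyler [15] and Forster [16]. The random submatrix estimate follows Bourgain and Tzafriri [17] and Tropp [18]. The $\ell_1$ argument adapts Cohen and Peng [19], and the coloring of dependent terms follows Janson [20]. Gaussian functional inequalities and symmetry were applied to fixed-design M-estimators in [21].

## 3 Our Model and Algorithm

### 3.1 Measurement Model and Benchmark

We observe
$$y_i=\langle a_i,\theta\rangle+\xi_i,\qquad i=1,\dots,m,$$
where the rows $a_i\in\mathbb R^d$ of the matrix $A$ are known and arbitrary. A target is a functional $\langle v,\theta\rangle$. Given a scale $\sigma>0$, we consider two noise models.

**(S)** The $\xi_i$ are independent, symmetric about zero and independent of $\theta$, with $\Pr(|\xi_i|\le\sigma)\ge\alpha>0$.

**(A)** Each index is marked independently with probability $\varepsilon$. Unmarked indices have $|\xi_i|\le\sigma$. Subject to this, an adversary who sees everything chooses $\xi$. The marks are hidden from the estimator.

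The estimator knows $\sigma$, and $\alpha$ or $\varepsilon$.

For $1\le n\le m$, let $S$ contain each index independently with probability $n/m$. Under the prior $\theta\sim N(0,I)$, observing the rows in $S$ with $N(0,\sigma^2)$ noise gives the posterior covariance
$$\Gamma_S=(I+\sigma^{-2}A_S^\top A_S)^{-1}.$$
Our benchmark $V_n(v)$ is the smallest median of $v^\top\Gamma_Sv$. By Markov's inequality, $V_n(v)\le2\,\mathbb E\,v^\top\Gamma_Sv$.

In the algorithm and its analysis we divide $A$ and $y$ by $\sigma$, so that $\sigma=1$. We also restrict to the row space of $A$, so that $d\le m$. The orthogonal part of $\theta$ is estimated by zero. It adds exactly $\|v_\perp\|^2$ to the benchmark, which covers its contribution to each bound below.

### 3.2 Difference-Reweight-Retrain Algorithm

The offline stage uses only $A$. Its inputs are an integer $k\ge1$, a load $\nu\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. Set
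$$
\begin{gathered}
L=40k\log(m/\delta),\qquad \eta=(1000L)^{-2},\qquad \zeta=\frac{\eta}{4k},\qquad \lambda=\frac{\eta}{128k^3},\\
q=\frac{\lambda\nu}{10k^2},\qquad M=\lceil Lq^{-2k}\rceil,\qquad x=\frac5{\lambda M}.
\end{gathered}\tag{1}
$$
The algorithm maintains a working covariance $\Omega\succ0$ and a collection of blocks of measurements. For disjoint $B,B'\subseteq[m]$, let
$$G_B=I+A_B\Omega A_B^\top,\qquad \mathcal I(B;B')=\log\frac{\det G_B\,\det G_{B'}}{\det G_{B\cup B'}}.$$
Thus $\mathcal I$ is twice the mutual information of two blocks under the prior $N(0,\Omega)$. Let
$$H=I+x\sum_BA_B^\top G_B^{-1}A_B,\tag{2}$$
where the sum runs over all blocks of all partitions below, with multiplicity.

> **Algorithm 1: Offline construction of differences**
>
> 1. Draw independent sets $S_1,\dots,S_M$, each containing every index independently with probability $q$.
> 2. For $j\le k$ and $r\le M$, let $\mathcal P_{j,r}$ be the partition of $S_r$ into singletons. Set $\Omega=I$.
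> 3. While one of the following moves applies, perform it.
>    - *Merge* two blocks $B,B'$ of some $\mathcal P_{j,r}$ if $|B|+|B'|\le j$ and $\mathcal I(B;B')>2\zeta$.
>    - *Split* a block into nonempty parts $B,B'$ if $\mathcal I(B;B')<\zeta$.
>    - *Update* $\Omega\leftarrow H^{-1}$ if the condition $0.9\,\Omega^{-1}\preceq H\preceq1.1\,\Omega^{-1}$ fails.
> 4. For each block, compute a square matrix $W_B$ with $W_B^\top G_BW_B=I$. Output the multiset $\mathcal D$ of all columns of all $W_B$, padded with zeros to vectors in $\mathbb R^m$.

We call each $c\in\mathcal D$ a *difference*. Like a double difference or a closed-loop sum, $c^\top y$ combines a few raw measurements. It measures $\langle u_c,\theta\rangle$, where $u_c=A^\top c$. At termination,
$$H=I+x\sum_{c\in\mathcal D}u_cu_c^\top.$$

**Online stage under (S).** Put $\beta=\alpha^k/(2k)$ and $\tau=8\sqrt L$, and use $\nu=\beta^2/(256L)$ in Algorithm 1. Draw independent uniform weights $w_i\in[0,1]$ and let $w_c=\min_{i\in\operatorname{supp}c}w_i$. Let $\rho$ be the Huber loss, with $\rho'(z)=\max(-\tau,\min(z,\tau))$. Output
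$$\hat\theta=\arg\min_\vartheta\ \frac12\|\vartheta\|^2+\frac{2x}\beta\sum_{c\in\mathcal D}w_c\,\rho(c^\top y-u_c^\top\vartheta).\tag{3}$$

**Online stage under (A).** Choose $k$ with $\mu:=2(1-\varepsilon)^k-1>0$, and use $\nu=\mu^2/(1024kL)$. Output
$$\hat\theta\in\arg\min_\vartheta\ \|\vartheta\|_1+x\sum_{c\in\mathcal D}|c^\top y-u_c^\top\vartheta|.\tag{4}$$

We count running time in real arithmetic operations. The quadratic program (3) and the linear program (4) are solved to any prescribed precision by standard methods.

**Remark 1.** Every GP with a known kernel fits this model: factor the joint covariance of the noiseless measurements and the targets. If a trusted set with Gaussian noise is available, as in [1], use its posterior as the prior. The benchmark then includes the trusted set. For a fixed function, $\|\theta\|$ is its norm in the reproducing kernel Hilbert space.

## 4 Theoretical Analysis

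We first analyze the offline stage and then prove the main results, Theorems 4 and 6. We use three standard facts.

**(T1) Matrix Chernoff bounds** [22, Theorem 5.1.1]. Let $Y$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$. For every $s>0$,
$$\mathbb E\|Y\|\le2\|\mathbb EY\|+b\log N,\qquad \Pr\big(Y\succeq\tfrac12\mathbb EY-\tfrac s2I\big)\ge1-Ne^{-s/(8b)}.$$
The second form is the usual lower tail bound applied to $Y+sI$. Split $sI$ into small deterministic terms and conjugate by $(\mathbb EY+sI)^{-1/2}$.

**(T2) Gaussian concentration** [23, Theorem 5.6]. An $s$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $ts$ with probability at most $2e^{-t^2/2}$.

**(T3) Contraction** [24, Theorem 4.12]. Let $\epsilon_i$ be independent uniform signs, and let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. For bounded $T$ and convex increasing $F:\mathbb R_+\to\mathbb R_+$,
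$$\mathbb EF\Big(\tfrac12\sup_{z\in T}\Big|\sum_i\epsilon_i\varphi_i(z_i)\Big|\Big)\le\mathbb EF\Big(\sup_{z\in T}\Big|\sum_i\epsilon_iz_i\Big|\Big).$$

Lemmas 1–3 assume
$$qm\ge2n^{1+1/k}.\tag{5}$$
By (1), this reads $m\ge C_0k^7\log^2(m/\delta)\,n^{1+1/k}/\nu$ for a universal constant $C_0$. Call the sets $S_r$ *regular* if
$$\tfrac12q^{|T|}M\le\#\{r:T\subseteq S_r\}\le2q^{|T|}M\quad\text{whenever }|T|\le2k.\tag{6}$$
The first lemma says that the differences are safe to use. Its proof is in Appendix A.

**Lemma 1.** *The sets $S_r$ are regular with probability at least $1-\delta/4$. In that case Algorithm 1 stops in time polynomial in $m$, $L$, $q^{-k}$ and $\log(2+\max_i\|a_i\|)$, with $\Omega\preceq I$. Moreover:*

*(a) Each $c\in\mathcal D$ has between $1$ and $k$ nonzero entries, $\|c\|\le1$, and $u_c^\top H^{-1}u_c\le1.2$.*

*(b) Each index is in the support of at most $\nu/x$ differences, and $m|\mathcal D|\le\delta e^{L/2}$.*

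*(c) $\mathcal D$ splits into $\chi\le\min(k\nu/x,|\mathcal D|)$ classes, within each of which the supports are disjoint.*

The harder task is to show that no information has been lost. For the final $\Omega$ and any sets $B,B'\subseteq[m]$, define
$$Q_B=\Omega^{1/2}A_B^\top G_B^{-1}A_B\Omega^{1/2},\qquad \kappa(B,B')=\operatorname{tr}(Q_BQ_{B'}).$$
Define *linked* sets recursively. Singletons are linked, and the union of disjoint linked sets $\gamma,\gamma'$ is linked if $\kappa(\gamma,\gamma')>\eta$. Let $\mathcal L$ be the family of linked sets of size at most $k$, and put
$$\Lambda=\sum_{\gamma\in\mathcal L}q^{|\gamma|}Q_\gamma.$$
Algorithm 1 makes only local moves, but it accounts for every set in $\mathcal L$. This gives the next lemma, proved in Appendix B.

**Lemma 2.** *If the $S_r$ are regular, then $\Lambda\preceq\lambda I$ and $\operatorname{tr}\Lambda\le8kqm$.*

So small linked sets carry almost no information beyond $\Omega$. In Appendix C we deduce the same for the oracle's entire sample, although the oracle may combine any number of measurements.

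**Lemma 3.** *If the $S_r$ are regular, then $v^\top H^{-1}v\le1.2\,V_n(v)$ for every $v$.*

We can now state the result for symmetric noise. Below, $C$ is a universal constant.

**Theorem 4.** *Assume (S), let $\theta\sim N(0,I)$, and suppose that*
$$m\ge Ck^{10}\log^3(m/\delta)\,\alpha^{-2k}\,n^{1+1/k}.\tag{7}$$
*For the estimator (3) there is an event $\mathcal E$ of probability at least $1-\delta$ such that, for every $v$ and every $t>0$,*
$$\Pr\Big(\mathcal E\cap\Big\{|\langle v,\hat\theta-\theta\rangle|>t\sqrt{2V_n(v)}\Big\}\Big)\le2e^{-t^2/2}.\tag{8}$$
*For any fixed $\theta$ with $\|\theta\|\le1$, the same holds with the threshold $(t+1)\sqrt{2V_n(v)}$.*

*Proof.* Condition (7) implies (5). Fix regular sets $S_r$ and the resulting differences.

**Curvature.** Call $c$ clean if $|\xi_i|\le1$ on its support, and let $Y_c=w_c\mathbf 1\{c\text{ is clean}\}$. Then $\mathbb EY_c\ge\alpha^k/(k+1)\ge\beta$.

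Within one class of Lemma 1(c), the matrices $Y_cH^{-1/2}u_cu_c^\top H^{-1/2}$ are independent and have norm at most $2$. Apply (T1) with $s=16L$ and sum over the classes. Except with probability $\chi me^{-L}\le\delta/4$,
$$\sum_cY_cu_cu_c^\top\succeq\frac\beta2\sum_cu_cu_c^\top-8L\chi H.$$
Since $16L\chi x/\beta\le k\beta/16\le0.1$, this gives
$$I+\frac{2x}\beta\sum_cY_cu_cu_c^\top\succeq0.9H.\tag{9}$$

**Gaussian coordinates.** Condition on all $|\xi_i|$, and write $\xi_i=s_i|\xi_i|$ with independent uniform signs $s_i$. Each product $s_iw_i$ is uniform on $[-1,1]$. We may therefore write $s_iw_i=2\Phi(g_i)-1$, where $\Phi$ is the normal distribution function and $g$ is standard Gaussian. The function $2\Phi-1$ is odd and 1-Lipschitz. The set $\mathcal G$ of vectors $g$ satisfying (9) is symmetric about the origin.

Let $h(\theta,g)$ minimize
$$F(h)=\frac12\|\theta+h\|^2+\frac{2x}\beta\sum_c\Big[w_c\,\rho(c^\top\xi-u_c^\top h)+\frac12\big(|u_c^\top h|-\tfrac\tau2\big)_+^2\Big].$$
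This is objective (3) at $\vartheta=\theta+h$, with an added penalty. By symmetry, $h(-\theta,-g)=-h(\theta,g)$.

For clean $c$ we have $|c^\top\xi|\le\sqrt k\le\tau/2$. As a function of $u_c^\top h$, the bracket then has second derivative $w_c$ on $(-\tau/2,\tau/2)$ and at least $1$ almost everywhere outside. All other brackets are convex. Hence for $g\in\mathcal G$, the function $F$ is $0.9$-strongly convex in the norm $\|z\|_H=(z^\top Hz)^{1/2}$.

**Lipschitz bound.** Let $F'$ be the objective for another input $(\theta',g')$. At any fixed point,
$$\nabla F-\nabla F'=\theta-\theta'-\frac{2x}\beta\sum_c\phi_cu_c,\qquad |\phi_c|\le\tau\max_{i\in\operatorname{supp}c}|g_i-g_i'|.$$
To check the bound on $\phi_c$, suppose first that the signs agree on the support of $c$. Then only the weight changes, and $|\phi_c|\le\tau|w_c-w_c'|$. If the signs differ at some $i$ in the support, then $|\phi_c|\le\tau(w_i+w_i')=\tau|s_iw_i-s_i'w_i'|$.

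By Lemma 1(b), $\sum_c\phi_c^2\le\tau^2(\nu/x)\|g-g'\|^2$. Since $4\tau^2\nu/\beta^2=1$, Cauchy–Schwarz gives, for every $z$,
$$
\begin{aligned}
|z^\top(\nabla F-\nabla F')|&\le\|z\|\,\|\theta-\theta'\|+\Big(x\sum_c(u_c^\top z)^2\Big)^{1/2}\|g-g'\|\\
&\le\|z\|_H\,\|(\theta,g)-(\theta',g')\|.
\end{aligned}
$$
For $g\in\mathcal G$, the two minimizers $h,h'$ satisfy
$$0.9\|h'-h\|_H^2\le(h'-h)^\top\big(\nabla F(h')-\nabla F'(h')\big).$$
It follows that $v^\top h$ is Lipschitz on $\mathbb R^d\times\mathcal G$ with constant
$$s(v)=\frac{(v^\top H^{-1}v)^{1/2}}{0.9}\le\sqrt{2V_n(v)},$$
where the inequality is Lemma 3.

**Concentration.** Extend $v^\top h$ from $\mathbb R^d\times\mathcal G$ to the whole space with the same Lipschitz constant, and take the odd part of the extension. The result agrees with $v^\top h$ on $\mathbb R^d\times\mathcal G$ and has mean zero. By (T2),
$$\Pr\big(g\in\mathcal G,\ |v^\top h|>t\,s(v)\big)\le2e^{-t^2/2}.\tag{10}$$
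For fixed $\theta$, the mean over $g$ vanishes at $\theta=0$, so its absolute value is at most $s(v)\|\theta\|$. Thus (10) holds with the threshold $(t+1)s(v)$ when $\|\theta\|\le1$.

By Lemma 1(a), $s(u_c)\le1.25$. Take $v=u_c$ and $t=\sqrt{2L}$. In both cases,
$$\Pr\big(g\in\mathcal G,\ \max_c|u_c^\top h|>\tau/2\big)\le2|\mathcal D|e^{-L}\le\delta/4.$$
Let $\mathcal E$ be the event that (6) and (9) hold and $\max_c|u_c^\top h|\le\tau/2$. On $\mathcal E$ the added penalty has zero gradient at $h$, so $h=\hat\theta-\theta$. Averaging (10) over the conditioning proves the theorem. ∎

Larger $k$ reduces the factor $n^{1/k}$ but makes clean differences rarer. Balancing the two gives the following.

**Corollary 5.** *Fix $\delta$, let $n$ be sufficiently large, and let $\theta\sim N(0,I)$. In each case below, DRR runs in time polynomial in $m$ and $\log(2+\max_i\|a_i\|/\sigma)$.*

*(i) Under (S) with $\alpha\ge1/n$, the bound (8) holds whenever*
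$$m\ge n\exp\big(C_\delta\sqrt{\log n\,\log(2/\alpha)}\big).$$

*(ii) Suppose the errors are independent, symmetric and independent of $\theta$. Suppose $\Pr(|\xi_i|>z\sigma_0)\le z^{-a}$ for $z\ge1$, with known $\sigma_0$ and known fixed $a>0$. If $m\ge n(\log n)^{C_{a,\delta}}$, then (8) holds with $V_n(v)$ replaced by $2\,\mathbb E\,v^\top\Gamma_Sv$, where $\Gamma_S$ is computed at noise scale $\sigma_0$.*

*Proof.* (i) Take $k=\lceil\sqrt{\log n/\log(2/\alpha)}\rceil$. Both $n^{1/k}$ and $\alpha^{-2k}$ are $\exp(O(\sqrt{\log n\log(2/\alpha)}))$, so (7) holds. Also $\alpha^{-2k^2}=n^{O(1)}$, so $q^{-k}=m^{O(1)}$.

(ii) Take $k=\lceil\log n/\log\log n\rceil$, $\sigma=(2k)^{1/a}\sigma_0$ and $\alpha=1-1/(2k)$. Then (S) holds, $\alpha^{-2k}\le4$ and $q^{-k}=m^{O(1)}$. Condition (7) holds with $n'=n\sigma^2/\sigma_0^2$ in place of $n$.

A subsample $S$ of expected size $n$ is obtained by thinning a subsample $S'$ of expected size $n'$. Then $\mathbb E[\sigma_0^{-2}A_S^\top A_S\mid S']=\sigma^{-2}A_{S'}^\top A_{S'}$. By convexity of the matrix inverse, the mean posterior variance for $(n',\sigma)$ is at most that for $(n,\sigma_0)$. Finally, the smallest median is at most twice the mean. ∎

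The same differences also withstand an adversary, as long as each is more likely to be unmarked than marked.

**Theorem 6.** *Assume (A), let $\mu=2(1-\varepsilon)^k-1>0$, and suppose that*
$$m\ge Ck^9\log^3(m/\delta)\,\mu^{-2}\,n^{1+1/k}.$$
*With probability at least $1-\delta$, the estimator (4) satisfies*
$$|\langle v,\hat\theta-\theta\rangle|\le\frac{5m}\mu\,(1+\|\theta\|)\sqrt{V_n(v)}\tag{11}$$
*for all $\theta$, all $v$ and all choices of the adversary.*

*Proof.* Again (5) holds, and we fix regular sets $S_r$. Let $s_c=1$ if the support of $c$ is unmarked, and $s_c=-1$ otherwise. Then $\mathbb Es_c\ge\mu$. Define the norm
$$\mathcal N(h)=\|h\|_1+x\sum_c|u_c^\top h|.$$
Let $\mathcal F$ consist of the coordinate vectors and the vectors $u_c$. Each $f\in\mathcal F$ has $f^\top H^{-1}f\le1.2$.

Put $x'=\chi x\le k\nu$. For a class $\mathcal K$ from Lemma 1(c), define
$$H_{\mathcal K}=H+x'\sum_{c\in\mathcal K}u_cu_c^\top,\qquad \mathcal N_{\mathcal K}(h)=\mathcal N(h)+x'\sum_{c\in\mathcal K}|u_c^\top h|.$$
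Write $z^\top h=(H_{\mathcal K}^{-1}z)^\top H_{\mathcal K}h$ and expand $H_{\mathcal K}$ into its rank-one terms. This gives
$$|z^\top h|\le\mathcal N_{\mathcal K}(h)\max_{f\in\mathcal F}|f^\top H_{\mathcal K}^{-1}z|.\tag{12}$$
Consider
$$\Xi=\sup_{\mathcal N_{\mathcal K}(h)\le1}x'\sum_{c\in\mathcal K}(\mathbb Es_c-s_c)|u_c^\top h|.$$
The $s_c$ in one class are independent. Symmetrize with independent copies, which differ from them by at most $2$, and apply (T3) and (12). With $z=x'\sum_{c\in\mathcal K}\epsilon_cu_c$, we get for $r>0$
$$\mathbb Ee^{r\Xi}\le\mathbb E\exp\Big(4r\max_{f\in\mathcal F}|f^\top H_{\mathcal K}^{-1}z|\Big).$$
Each $f^\top H_{\mathcal K}^{-1}z$ is a Rademacher sum of variance at most $x'f^\top H_{\mathcal K}^{-1}f\le2k\nu$. Therefore $\mathbb Ee^{r\Xi}\le2|\mathcal F|e^{16k\nu r^2}$, and
$$\Pr(\Xi>\mu/4)\le2|\mathcal F|e^{-\mu^2/(1024k\nu)}=2|\mathcal F|e^{-L}.$$
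By Lemma 1(b), the union bound over the classes is at most $\delta/2$. The average of $\mathcal N_{\mathcal K}$ over the classes is at most $2\mathcal N$. Hence, outside this event,
$$x\sum_c(\mathbb Es_c-s_c)|u_c^\top h|\le\frac\mu2\mathcal N(h)\quad\text{for all }h.$$

Now take $h=\hat\theta-\theta$ and compare objective (4) at $\hat\theta$ and at $\theta$. By Lemma 1, $x\sum_{s_c=1}|c^\top\xi|\le x\sum_c|\operatorname{supp}c|\le m$. The triangle inequality gives
$$0\ge\|h\|_1-2\|\theta\|_1+x\sum_cs_c|u_c^\top h|-2m\ge\frac\mu2\mathcal N(h)-2\|\theta\|_1-2m.$$
So $\mathcal N(h)\le4(m+\sqrt m\|\theta\|)/\mu$. The expansion behind (12), applied to $H$, and Lemma 3 give
$$|v^\top h|\le\mathcal N(h)\max_{f\in\mathcal F}|f^\top H^{-1}v|\le1.2\,\mathcal N(h)\sqrt{V_n(v)}.$$
This proves (11). ∎

Because of the factor $m$, Theorem 6 is a statement about nearly noiseless data. Say that $n$ clean measurements *determine* $v$ if $v\in\operatorname{span}\{a_i:i\in S\}$ with probability at least $1/2$. When $v=A_S^\top z$, we have $v^\top\Gamma_Sv\le\sigma^2\|z\|^2$. Hence $V_n(v)=O(\sigma^2)$ as $\sigma\to0$ for every determined $v$.

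If the unmarked measurements are exact, we may run DRR with any $\sigma>0$. It then recovers every determined target to any prescribed accuracy. For fixed $\varepsilon$ and $\delta$, the time is polynomial in $m$ and $\log(2+\max_i\|a_i\|/\sigma)$.

## 5 Hard Instances

We test the exponent $1+1/k$ on the path network of Section 1, now keeping $\sigma$ explicit. Let $\ell=k+1$ and $N=\lfloor m/\ell\rfloor$. The parameter has coordinates $\theta_0$ and $\theta_{j,i}$ for $j\le N$ and $i\le k$. For a number $b>0$, group $j$ consists of the $\ell$ measurements
$$\theta_{j,1},\ \dots,\ \theta_{j,k},\qquad b\theta_0-\sum_{i\le k}\theta_{j,i}.$$
The remaining rows are zero. Each group sums to $b\theta_0$.

**Theorem 7.** *Let $\max(n,k+1)\le m\le n^{1+1/k}/4$ and $\theta\sim N(0,I)$. In this design, $n$ clean measurements determine $\theta_0$.*

*(a) Let $b=1$ and $(1-\varepsilon)^{k+1}\le1/2$. There is an adversary in model (A), leaving unmarked measurements exact, against which every estimator has $|\hat\theta_0-\theta_0|\ge1/(20m)$ with probability at least $0.45$.*

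*(b) Let $\alpha<1$ and $K>0$. Take $b$ sufficiently small and $\sigma=b^2$. Consider any estimator that minimizes*
$$\frac12\|\vartheta\|^2+\sum_{|B|\le k}\rho_B(y_B-A_B\vartheta),$$
*where the $\rho_B:\mathbb R^B\to[0,\infty)$ are fixed convex functions with $\rho_B(0)=0$. For some noise satisfying (S), with probability at least $\frac12\big(\frac{1-\alpha}2\big)^{2k}$, some coordinate vector $v$ has $|\langle v,\hat\theta-\theta\rangle|>K\sqrt{V_n(v)}$.*

*Proof.* We have $N(n/m)^\ell\ge n^{k+1}/(2\ell m^k)\ge4^k/(2\ell)\ge1$. So $S$ contains a whole group with probability at least $1-1/e$. Thus $\theta_0$ is determined, and its benchmark is at most $\ell\sigma^2/b^2$.

(a) Let $\Delta=1/(10m)$ and $U=\{t:\lfloor t/\Delta\rfloor\text{ is even}\}$. There is a unique $t\in U$ with $\theta_0\in\{t,t+\Delta\}$. A group contains a mark with probability $\pi\ge1/2$. In each such group, with probability $1/(2\pi)$, the adversary shifts the first marked measurement by $\pm\Delta$. The sign is chosen to move the group sum to the other element of $\{t,t+\Delta\}$.

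Given $\theta_0$, the group sums are independent and uniform on $\{t,t+\Delta\}$. Given also the sums, the first $k$ measurements of each group are within total variation $\Delta/2$ of $N(0,I_k)$. So the law of $(\theta_0,y)$ is within total variation $N\Delta/2$ of one in which $y$ depends on $\theta_0$ only through $t$.

Under the latter law, with $\varphi$ the normal density, every estimator errs by at least $\Delta/2$ with probability at least
$$\int_U\min\{\varphi(t),\varphi(t+\Delta)\}\,dt\ge\frac{1-\Delta}2.$$
Subtracting $N\Delta/2$ leaves at least $0.45$.

(b) Write $R(r)=\sum_B\rho_B(r_B)$. Optimality gives $\hat\theta=A^\top z$ for a subgradient $z$ of $R$ at $r=y-A\hat\theta$.

Suppose first that every $\rho_B$ is $b^{-1/2}$-Lipschitz. Then $|\hat\theta_0|\le m2^mb^{1/2}\le1/4$ for small $b$. The error in $\theta_0$ is at least $1/4$ with probability above $1/2$, while its benchmark is at most $\ell b^2$.

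Otherwise some $\rho_B$ has a subgradient $g$ with $\|g\|>b^{-1/2}$. Every group has an index outside $B$, which can absorb the sum of its other entries. So there is $h$ with $h_0=0$, $(Ah)_B=g/\|g\|$ and $\|h\|\le\sqrt\ell$, such that $Ah$ has at most $2k$ nonzero entries.

Let $\xi_i=0$ with probability $\alpha$, and otherwise let $\xi_i=\pm T(Ah)_i$ with a uniform sign. With probability at least $(\frac{1-\alpha}2)^{2k}$ we have $\xi=TAh$. In that case convexity gives
$$\hat\theta^\top(\theta+Th-\hat\theta)=z^\top r\ge R(r)\ge g^\top r_B-O(1),$$
where $O(1)$ does not depend on $T$.

Put $D=b^{-1/2}/(2\sqrt\ell)$. If $\|\theta\|,\|\hat\theta\|\le D$, the left side is at most $Tb^{-1/2}/2+O(1)$ and the right side is at least $Tb^{-1/2}-O(1)$. This is impossible for large $T$. For small $b$, the independent event $\|\theta\|\le D/2$ has probability at least $1/2$. On both events some coordinate has error at least $D/(2\sqrt m)>K$, while its benchmark is at most $1$. ∎

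With $k=k(\varepsilon)$, Theorem 6 and Theorem 7(a) match up to logarithmic factors for every fixed $\varepsilon\in(0,1/2)$. The first cases are as follows.

| Corruption rate $\varepsilon$ | Approximate range | Worst-case cost of noiseless recovery |
|---|---|---|
| $[1-2^{-1/2},\ 1/2)$ | 29.3% to 50% | $\tilde\Theta(n^2)$ |
| $[1-2^{-1/3},\ 1-2^{-1/2})$ | 20.6% to 29.3% | $\tilde\Theta(n^{3/2})$ |
| $[1-2^{-1/4},\ 1-2^{-1/3})$ | 15.9% to 20.6% | $\tilde\Theta(n^{4/3})$ |

Part (b) with $k=1$ covers GP regression with Huber or $\ell_1$ losses and arbitrary design-dependent weights. More generally, it shows that convex losses on blocks of bounded size cannot attain $n^{1+o(1)}$.

## 6 Conclusion

For every kernel and design, $n^{1+o(1)}$ measurements with independent symmetric noise and a fixed inlier fraction replace $n$ clean ones on every linear target, up to a constant factor and in polynomial time. With adversarial values at random locations, noiseless recovery has a polynomial worst-case overhead, whose exponent we determined for every corruption rate below $1/2$.

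We do not know whether the factor $e^{O(\sqrt{\log n})}$ is needed for arbitrary symmetric outliers. We have not optimized the factor $m$ in (11). Our constants and running times are far from those of a real-time system, and we report no experiments.

## Appendix A: Proof of Lemma 1

Each count in (6) is binomial with mean at least $L$. By the scalar Chernoff bound, regularity fails with probability at most $2(m+1)^{2k}e^{-L/8}\le\delta/4$. Assume regularity. Each index then lies in at most $2kqM$ blocks at all times.

**Termination.** Consider the potential
$$\Psi=\operatorname{tr}\Omega-\log\det\Omega+x\sum_B\Big(\log\det G_B-\frac{3\zeta}2\Big).$$
A merge or a split decreases $\Psi$ by at least $x\zeta/2$.

The function $\Omega\mapsto\log\det G_B$ is concave, with gradient $A_B^\top G_B^{-1}A_B$. Bounding it by its tangent shows that an update decreases $\Psi$ by at least $\sum_i(r_i-1-\log r_i)$, where the $r_i$ are the eigenvalues of $\Omega^{1/2}H\Omega^{1/2}$. Some $r_i$ lies outside $[0.9,1.1]$, so the decrease is at least $0.004$.

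The number of blocks is at most $m/x$. Hence $\Psi\ge d-m$ always, and initially $\Psi\le d+m\log(1+\max_i\|a_i\|^2)$. This bounds the number of moves. A move is found by checking all pairs of blocks and at most $2^k\le q^{-k}$ splits per block. Every update preserves $\Omega\preceq I$, since $H\succeq I$.

**Properties.** (a) The equation $W_B^\top G_BW_B=I$ gives $\|c\|^2+u_c^\top\Omega u_c=1$. At termination, $H^{-1}\preceq\Omega/0.9$.

(b) A block yields at most $k$ differences, and $2k^2qM=\nu/x$. Condition (5) implies $q\ge1/m$ and $k\le m$. Therefore $m|\mathcal D|\le kMm^2\le2kLm^{2k+2}\le\delta e^{L/2}$.

(c) The support of a difference meets at most $k(\nu/x-1)$ other supports. Greedy coloring gives the classes. ∎

## Appendix B: Proof of Lemma 2

**Geometry of blocks.** The vectors $(\Omega^{1/2}a_i,e_i)\in\mathbb R^{d+m}$, $i\in B$, have Gram matrix $G_B$. Multiplying the matrix of these columns by $G_B^{-1/2}$ gives an orthonormal basis $U_B$ of their span. Its first $d$ rows form
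$$X_B=\Omega^{1/2}A_B^\top G_B^{-1/2}.$$
So $Q_B=X_BX_B^\top$ is the top left block of the projection onto that span. Consequently $Q_B$ increases with $B$, $\operatorname{tr}Q_B\le|B|$, and $\kappa(B,B')=\|X_B^\top X_{B'}\|_F^2$ increases in both arguments.

For disjoint sets, $U_B^\top U_{B'}=X_B^\top X_{B'}$. Then $\mathcal I(B;B')=-\sum_i\log(1-r_i^2)$, where the $r_i$ are the singular values of this matrix. Hence
$$\kappa\le\mathcal I,\qquad\text{and}\qquad\mathcal I\le2\kappa\ \text{ if }\kappa\le1/2.\tag{13}$$

Let $T$ be the disjoint union of sets $T_i$. Let $E$ be the block matrix with off-diagonal blocks $X_{T_i}^\top X_{T_j}$ and zero diagonal blocks. The matrix $U=[U_{T_1},U_{T_2},\dots]$ has $U^\top U=I+E$, and the projection onto its range is $U(I+E)^{-1}U^\top$. Therefore
$$\|E\|\le\tfrac12\quad\Longrightarrow\quad Q_T\preceq2\sum_iQ_{T_i}.\tag{14}$$
This applies whenever there are at most $k$ parts with pairwise $\kappa\le\eta$, because then $\|E\|_F\le k\sqrt\eta\le1/2$.

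**Two facts about linked sets.** First, every partition of a linked set into two nonempty parts has $\kappa>\eta$. To see this, write the set as $\gamma_1\cup\gamma_2$ as in the definition. The partition either equals $\{\gamma_1,\gamma_2\}$ or splits one of them. In the second case, use induction and monotonicity.

Second, the union of two intersecting linked sets $\gamma,\gamma'$ is linked. We induct on $|\gamma'|$, the singleton case being trivial. Write $\gamma'=\gamma_1\cup\gamma_2$ as in the definition, with $\gamma_1$ meeting $\gamma$. Then $\gamma\cup\gamma_1$ is linked. If it meets $\gamma_2$, apply induction again. Otherwise $\kappa(\gamma\cup\gamma_1,\gamma_2)\ge\kappa(\gamma_1,\gamma_2)>\eta$.

The maximal linked subsets of any set therefore partition it. We call them its *clusters*. Distinct clusters have $\kappa\le\eta$.

**Counting.** We prove by induction on $j\le k$ that
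$$\text{each linked }\gamma\text{ of size }j\text{ is a block of }\mathcal P_{j,r}\text{ for at least }q^jM/4\text{ values of }r.\tag{15}$$
Let $\Lambda_{<j}$ be the part of $\Lambda$ coming from sizes below $j$. At termination, $x\sum_BQ_B\preceq\Omega^{1/2}H\Omega^{1/2}\preceq1.1I$. So the induction hypothesis gives
$$\Lambda_{<j}\preceq\frac4M\sum_BQ_B\preceq\frac{4.4}{Mx}I\preceq\lambda I.\tag{16}$$

Fix a linked $\gamma$ of size $j$. An *intruder* is a linked set $\gamma'$ disjoint from $\gamma$ with $|\gamma'|<j$ and $\kappa(\gamma,\gamma')\ge\zeta/(4k)$. By (16),
$$\sum_{\text{intruders }\gamma'}q^{|\gamma'|}\le\frac{4k}\zeta\operatorname{tr}(Q_\gamma\Lambda_{<j})\le\frac{4k^2\lambda}\zeta=\frac18.$$
By (6), at least $(\frac12-\frac28)q^jM=q^jM/4$ of the sets $S_r$ contain $\gamma$ and no intruder. We show that $\gamma\in\mathcal P_{j,r}$ for each such $r$.

Suppose a block $B\in\mathcal P_{j,r}$ meets both $\gamma$ and its complement. No split applies, so (13) and monotonicity give $\kappa(\gamma,B\setminus\gamma)\ge\zeta/2$. Apply (14) to the clusters of $B\setminus\gamma$. One of them has $\kappa\ge\zeta/(4k)$ with $\gamma$, and its size is below $j$. It is an intruder, a contradiction.

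Thus $\gamma$ is a union of blocks $B_1,B_2,\dots$. No merge applies, so these blocks have pairwise $\kappa\le2\zeta$. If there are at least two, (14) gives
$$\kappa(B_1,\gamma\setminus B_1)\le4k\zeta=\eta,$$
which contradicts the first fact. This proves (15).

Using (15) for all sizes, we obtain $\Lambda\preceq(4/M)\sum_BQ_B\preceq\lambda I$. Taking traces gives $\operatorname{tr}\Lambda\le(4/M)\sum_B|B|\le8kqm$. ∎

## Appendix C: Proof of Lemma 3

Let $p=n/m$. By (5), $p\le q/2$. We show that the clusters of the oracle's sample $S$ are usually small and jointly almost orthogonal.

**Clusters are small.** Suppose $S$ has a cluster of size above $k$. A minimal linked subset of size above $k$ is a disjoint union of two sets $\gamma,\gamma'\in\mathcal L$ with $\kappa(\gamma,\gamma')>\eta$. By a union bound, Lemma 2 and (5), this has probability at most
$$\Big(\frac pq\Big)^{k+1}\frac{\operatorname{tr}\Lambda^2}\eta\le\frac{n^{k+1}}{(qm)^k}\cdot\frac{8k\lambda}\eta\le\frac1{32}.\tag{17}$$

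**Domination by independent sets.** Deleting a cluster $\gamma$ from $S$ leaves all other clusters unchanged. It divides the probability of $S$ by $(p/(1-p))^{|\gamma|}\le q^{|\gamma|}$. So, whichever other sets are clusters, the conditional probability that $\gamma$ is a cluster is at most $q^{|\gamma|}$.

Reveal the sets of $\mathcal L$ one at a time. This couples $S$ with a random family $\mathcal R\subseteq\mathcal L$ that contains every cluster of size at most $k$, and that includes each $\gamma$ independently with probability $q^{|\gamma|}$.

**Joint near-orthogonality.** Let $E$ be the symmetric block matrix indexed by $\mathcal L$ with
$$E_{\gamma\gamma'}=X_\gamma^\top X_{\gamma'}\,\mathbf 1\{\gamma\ne\gamma',\ \kappa(\gamma,\gamma')\le\eta\}.$$
Its dimension is at most $k(m+1)^k\le e^L$. Let $R$ be the coordinate projection onto the blocks in $\mathcal R$, let $R'$ be an independent copy, and let $Z=\mathbb ER$. Write $E_\gamma$ for a block column. We need three bounds.

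First,
$$\|Z^{1/2}E_\gamma\|^2\le\sum_{\gamma'}q^{|\gamma'|}\kappa(\gamma,\gamma')=\operatorname{tr}(Q_\gamma\Lambda)\le k\lambda.\tag{18}$$

Second, $\|RE_\gamma\|^2\le\sum_{\gamma'\in\mathcal R}\|E_{\gamma'\gamma}\|_F^2$, and each term is at most $\eta$. Applying (T1) to diagonal matrices indexed by $\gamma$ gives
$$\mathbb E\max_\gamma\|RE_\gamma\|^2\le2k\lambda+\eta L.\tag{19}$$

Third, without the indicator, the matrix $Z^{1/2}EZ^{1/2}$ would have norm $\|\Lambda\|\le\lambda$. The deleted diagonal has norm at most $\lambda$. The norm of the deleted off-diagonal part is at most that of the symmetric scalar matrix with entries
$$q^{(|\gamma|+|\gamma'|)/2}\sqrt{\kappa(\gamma,\gamma')}\,\mathbf 1\{\kappa(\gamma,\gamma')>\eta\}.$$
This matrix is similar to the one with entries $q^{|\gamma'|}\sqrt\kappa\,\mathbf 1\{\kappa>\eta\}$, whose row sums are at most $k\lambda/\sqrt\eta$. Therefore
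$$\|Z^{1/2}EZ^{1/2}\|\le3k\lambda/\sqrt\eta\le\sqrt\eta/2.\tag{20}$$

For a fixed matrix $Y$ of the same size with block columns $Y_\gamma$, (T1) gives
$$\mathbb E\|YR\|^2\le2\|YZ^{1/2}\|^2+L\max_\gamma\|Y_\gamma\|^2.$$
Apply this to $R'$ with $Y=RE$, and then to $R$ with $Y=Z^{1/2}E$. By (18)–(20),
$$\mathbb E\|RER'\|^2\le\eta+2Lk\lambda+L(2k\lambda+\eta L)\le3\eta L^2.$$

Let $D$ project onto a uniformly random subfamily of $\mathcal L$. Since $E$ has zero diagonal blocks, $E=4\,\mathbb E[DE(I-D)]$. Given $D$, the matrices $RD$ and $(I-D)R$ are independent. Hence
$$\mathbb E\|RER\|\le4\,\mathbb E\|RDE(I-D)R'\|\le4\,\mathbb E\|RER'\|\le0.007.$$
By Markov's inequality, $\|RER\|\le1/2$ except with probability $0.014$.

**Conclusion.** When all clusters are small, their off-diagonal Gram matrix is a principal submatrix of $RER$. By (14) and (17), with probability at least $0.95$,
$$Q_S\preceq2\sum_{\gamma\in\mathcal R}Q_\gamma.$$
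The right side has mean $2\Lambda\preceq2\lambda I$. Fix $v$ and put $z=\Omega^{1/2}v$. By Markov's inequality, $z^\top Q_Sz\le200\lambda\|z\|^2\le0.01\|z\|^2$ with probability at least $0.94$.

Since $\Omega\preceq I$, the Woodbury identity gives
$$\Gamma_S\succeq(\Omega^{-1}+A_S^\top A_S)^{-1}=\Omega^{1/2}(I-Q_S)\Omega^{1/2}.$$
Thus $V_n(v)\ge0.99\,v^\top\Omega v$. Together with $H^{-1}\preceq\Omega/0.9$, this gives $v^\top H^{-1}v\le1.2\,V_n(v)$. ∎
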